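# A Short Proof of Model Selection Consistency for the Sparse Structured Shrinkage Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

The sparse structured shrinkage (SSS) estimator of Daye, Xie and Li (2012) selects variables in a varying-coefficient model whose covariates are linked by a graph. Their main theorem gives a sufficient condition, and an almost identical necessary condition, for model selection consistency. We obtain both from one inner product, by comparing the estimator with an explicit nonrandom vector. No auxiliary optimization problem, preliminary consistency result, uniqueness argument or block elimination is needed. We also show that the rate imposed on the tuning parameter is necessary, and we derive the high-dimensional estimation bounds with smaller constants. The published statements contain normalization errors and omit a noise assumption. We correct them, and show by examples that the printed normalizations fail.

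**Keywords**

Group lasso; Irrepresentable condition; Model selection; Monotonicity; Structured covariates; Varying-coefficient model

## 1 Introduction

In time-course genomic studies, covariate effects change over time, and covariates that are neighbors in a known network often act alike. For such data, Daye, Xie and Li (2012), hereafter DXL, studied the linear varying-coefficient (LVC) model

$$y_i(t_k)=\sum_{g=1}^p x_{ig}(t_k)\beta_g^0(t_k)+\varepsilon_{ik},\qquad i=1,\dots,n,\quad k=1,\dots,K. \tag{1}$$

Their SSS estimator combines a group lasso penalty (Yuan and Lin, 2006) with a quadratic penalty along the edges of the network. Their Theorems 3.1 and 3.2, which we regard together as the main theorem, relate its selection consistency to an irrepresentable condition. Their Theorem 3.3 bounds its error when $p$ may exceed $n$.

Irrepresentable conditions were developed for the lasso by Zhao and Yu (2006) and Zou (2006), for the group lasso by Bach (2008), and for the lasso with a quadratic graph penalty by Slawski et al. (2010). Three methods of proof are relevant here.

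The first is the primal-dual witness method (Bach, 2008; Wainwright, 2009; Lee et al., 2015; Vaiter et al., 2018). One solves a random problem restricted to the true model, proves that its solution is consistent, checks dual feasibility, and appeals to uniqueness. Necessity takes a further argument. DXL describe their proofs, which are in a supplement that we have not seen, as extensions of Bach's.

The second is the shortest earlier argument known to us. It is due to van de Geer and Bühlmann (2009, Lemmas 6.1 and 6.2) and is written for the noiseless lasso. It avoids the restricted problem. It uses an estimation bound to control the active coefficients, a Schur complement identity for sufficiency, and another block elimination for necessity.

The third shows that the subgradient at the estimator converges to the solution of a minimum-norm dual problem (Duval and Peyré, 2015; Fadili et al., 2019, Proposition 2). This is the work closest to ours, and we take from it the idea of reading the selected model from the limit of the subgradient.

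In this paper we find that limit directly. We write down a nonrandom vector that nearly solves the optimality equation, subtract, and take one inner product. This gives the convergence of the estimator and of its subgradient at the same time, and the same computation serves for sufficiency and necessity. The comparison vector is the analogue of the explicit lasso solution of Fuchs (2004). Bounding an error by a residual through monotonicity is classical (Minty, 1962), and Zhang and Zhang (2012) use approximate certificates to obtain error bounds. Our contribution is the short proof that results from combining these ideas.

Section 2 recalls the estimator and its optimality equation. Section 3 states the theorems and identifies where they differ from the printed versions. Section 4 gives counterexamples to the printed formulas, and Section 5 is a brief discussion. The proofs are in the Appendix.

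## 2 The SSS Estimator for the LVC Model

### 2.1 Basis function expansion

As in DXL, each coefficient function is a cubic spline with known knots, $\beta_g^0=\sum_{l=1}^{L_g}\gamma^0_{gl}B_l$, where $L_g\ge4$. Put $q=\sum_gL_g$. Let $U_i$ be the $K\times q$ matrix with entries $x_{ig}(t_k)B_l(t_k)$. Model (1) becomes $y_i=U_i\gamma^0+\varepsilon_i$, or $y=U\gamma^0+\varepsilon$ after stacking the subjects.

Let $R_{gg}=(\int B_lB_{l'}\,dt)$ be the Gram matrix of the $g$th basis, with Cholesky factorization $R_{gg}=V_g^TV_g$. For nonnegative edge weights $w_{gg'}$, let $\Omega$ be the positive semidefinite matrix satisfying

$$\gamma^T\Omega\gamma=\sum_{g<g'}w_{gg'}\int(\beta_g-\beta_{g'})^2\,dt .$$

Given $\lambda_1>0$ and $\lambda_2\ge0$, the SSS estimator $\hat\gamma$ is any minimizer of

$$\frac1{2n}\|y-U\gamma\|^2+\lambda_1\sum_{g=1}^p\|V_g\gamma_g\|+\frac{\lambda_2}2\gamma^T\Omega\gamma, \tag{2}$$

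where $\|\cdot\|$ is the Euclidean norm. We work in the coordinates of equation (5) of DXL. With $V=\operatorname{diag}(V_1,\dots,V_p)$, these are

$$\theta=V\gamma,\qquad U^*=UV^{-1},\qquad\Omega^*=V^{-T}\Omega V^{-1}.$$

The vectors $\theta$ and $\gamma$ have the same nonzero blocks. We write $\mathcal A=\{g:\gamma_g^0\ne0\}$.

### 2.2 The optimality equation

A vector $s$ is a subgradient of the Euclidean norm at $x$ exactly when $\|s\|\le1$ and $s^Tx=\|x\|$. For $x\neq0$ this means $s=x/\|x\|$, so $\|s\|<1$ forces $x=0$. If $s$ and $s'$ are subgradients at $x$ and $x'$, the Cauchy–Schwarz inequality gives

$$(x-x')^T(s-s')=(\|x\|-x^Ts')+(\|x'\|-x'^Ts)\ge0. \tag{3}$$

Put $G_n=n^{-1}U^{*T}U^*+\lambda_2\Omega^*$ and $z_n=n^{-1}U^{*T}\varepsilon$. The first-order condition for (2) is

$$G_n(\hat\theta-\theta^0)+\lambda_1\hat s=z_n-\lambda_2\Omega^*\theta^0, \tag{4}$$

where each block $\hat s_g$ is a subgradient at $\hat\theta_g$. We use no other property of the estimator in the proofs.

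## 3 Theoretical Properties

### 3.1 Model selection consistency for fixed $p$

Let $p$, $K$, the bases, $\Omega$ and $\gamma^0$ be fixed. The subjects $(y_i,U_i)$ are i.i.d. with $E(U_i^T\varepsilon_i)=0$. The regularity conditions of DXL, written for the $K$ rows of one subject, are as follows.

- **A1** $E\|y_i\|^4<\infty$ and $E\|U_i\|^4<\infty$.
- **A2** $\Sigma=E(U_i^TU_i)$ is positive definite.
- **A3** $E(\varepsilon_i\varepsilon_i^T\mid U_i)\succeq\sigma_0^2I_K$ almost surely, for some $\sigma_0>0$.

DXL center their predictors, and $\Sigma$ is then their covariance matrix, up to a factor $K$ that cancels in (8) below. For conditionally uncorrelated errors, (A3) is their lower bound on the conditional variance.

Under (A1) and (A2), the law of large numbers and the central limit theorem give

$$n^{-1}U^{*T}U^*\xrightarrow{P}\Sigma^*=V^{-T}\Sigma V^{-1}\succ0,\qquad\sqrt n\,z_n\xrightarrow{d}N(0,\Gamma), \tag{5}$$

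where $\Gamma=V^{-T}E(U_i^T\varepsilon_i\varepsilon_i^TU_i)V^{-1}$. Under (A3), $\Gamma\succeq\sigma_0^2\Sigma^*\succ0$. The sampling model enters only through these facts. They hold for the same reasons if the individual rows are i.i.d. and the conditions are imposed on one row, as in Bach (2008).

Throughout this subsection the tuning parameters satisfy

$$\lambda_1\to0,\qquad\lambda_2/\lambda_1\to\alpha\in[0,\infty). \tag{6}$$

Let $e_g=\theta_g^0/\|\theta_g^0\|$ for $g\in\mathcal A$, and define $h,b\in\mathbb R^q$ by

$$h_{\mathcal A}=(\Sigma^*_{\mathcal A\mathcal A})^{-1}(e_{\mathcal A}+\alpha\Omega^*_{\mathcal A\mathcal A}\theta^0_{\mathcal A}),\qquad h_{\mathcal A^c}=0,\qquad b=\Sigma^*h-\alpha\Omega^*\theta^0. \tag{7}$$

The choice of $h$ makes $b_g=e_g$ for $g\in\mathcal A$. For $g\notin\mathcal A$, substituting the definitions of $\Sigma^*$, $\Omega^*$ and $\theta^0$ gives

$$b_g=V_g^{-T}\Big[\Sigma_{g\mathcal A}\Sigma_{\mathcal A\mathcal A}^{-1}(D_{\mathcal A}R_{\mathcal A}+\alpha\Omega_{\mathcal A\mathcal A})-\alpha\Omega_{g\mathcal A}\Big]\gamma^0_{\mathcal A}. \tag{8}$$

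Here $D_{\mathcal A}$ and $R_{\mathcal A}$ are block diagonal, with blocks $\|V_j\gamma_j^0\|^{-1}I_{L_j}$ and $R_{jj}$ for $j\in\mathcal A$.

We call $\hat\gamma$ *model selection consistent* if $P(\{g:\hat\gamma_g\ne0\}=\mathcal A)\to1$.

**Theorem 3.1.** *Suppose that (A1), (A2) and (6) hold and that $\sqrt n\lambda_1\to\infty$. If $\|b_g\|<1$ for every $g\notin\mathcal A$, then $\hat\gamma$ is model selection consistent.*

**Theorem 3.2.** *Suppose that (A1)–(A3) and (6) hold. If $\hat\gamma$ is model selection consistent, then $\|b_g\|\le1$ for every $g\notin\mathcal A$. If there is at least one such $g$, then also $\sqrt n\lambda_1\to\infty$.*

Conditions (12) and (13) of DXL are printed with $V_g^{-1}$ in place of $V_g^{-T}$ and without the factor $R_{\mathcal A}$. They agree exactly with (8) when every $V_g$ is the identity, and hence when they are read in the coordinates $\theta$. For a general B-spline basis both printed statements are false (Example 4.1), and (8) is the correct expression. The last assertion of Theorem 3.2 is not in DXL. Zou (2006) and Slawski et al. (2010) give analogues for groups of size one.

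### 3.2 Estimation bounds when $p$ may exceed $n$

Now let the design be fixed, and put $\iota=\max_gL_g$. Let $\mu_{\min}>0$ be a lower bound for the eigenvalues of all the $R_{gg}$. DXL assume that the columns of $U^*$ satisfy $0<\sigma_{\min}\le\|U_j^*\|\le\sigma_{\max}$. We need only the weaker bound $\|U_j^*\|^2\le nK\sigma_{\max}^2$, and $\sigma_{\min}$ may be any positive constant.

The printed theorem specifies neither the scale nor the tails of the errors. Some such assumption is required, because its bounds do not change when the errors are multiplied by a large constant. We take the errors to be independent, with $Ee^{t\varepsilon_{ik}}\le e^{\sigma^2t^2/2}$ for all real $t$.

The restricted eigenvalue condition of DXL, whose matrix $D_n$ equals $G_n/2$, is the following.

**Condition $B(\mathcal A,\tau)$.** *For constants $0<\tau<1/2$ and $\varphi>0$,*

$$\tfrac12\eta^TG_n\eta\ge\varphi\sum_{g\in\mathcal A}\|\eta_g\|^2\quad\text{whenever}\quad\sum_g\|\eta_g\|\le\frac2{1-2\tau}\sum_{g\in\mathcal A}\|\eta_g\|.$$

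**Theorem 3.3.** *Let $r^*=\max_g\|V_g^{-T}(\Omega\gamma^0)_g\|$ be positive. For $\kappa>0$, set*

$$\lambda_1=\kappa\sigma_{\min}\sqrt{\frac{\log q}{nK}},\qquad\lambda_2=\frac{\tau\lambda_1}{r^*},\qquad a=\frac{\kappa^2\tau^2\sigma_{\min}^2}{2K^2\iota^2\sigma_{\max}^2}.$$

*Under Condition $B(\mathcal A,\tau)$, the following hold with probability at least $1-2q^{1-\iota a/\sigma^2}$:*

$$\frac1n\|U(\hat\gamma-\gamma^0)\|^2\le\frac{2\lambda_1^2}{\varphi}|\mathcal A|,\qquad(\hat\gamma-\gamma^0)^T\Omega(\hat\gamma-\gamma^0)\le\frac{2r^*\lambda_1}{\varphi\tau}|\mathcal A|,$$

$$\sum_g\|\hat\gamma_g-\gamma_g^0\|\le\frac{\lambda_1}{2(1-2\tau)\varphi\sqrt{\mu_{\min}}}|\mathcal A|.$$

DXL give the failure probability $p^{1-a}$, which has content only for $a\ge1$. For $\sigma\le1$ ours is then smaller, because $q\ge\iota\ge4$ and $q\ge p$ imply $2q^{1-\iota a}\le2q^{-3}q^{1-a}<p^{1-a}$.

The first two bounds improve theirs by a factor of four. The third implies their bound $4\lambda_1|\mathcal A|/\{(1-2\tau)\varphi\mu_{\min}\}$ whenever $\mu_{\min}\le64$. This always holds on the time interval $[0,1]$, where $\mu_{\min}\le\int B_1^2\le1$.

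DXL write $r^*=\|\Omega\gamma\|_\infty$. We read this as the block maximum norm dual to the sparsity penalty. Example 4.2 shows that the entrywise reading is false, and that the square root on $\mu_{\min}$ is needed on long time intervals.

## 4 Examples

Both examples use a common cubic basis with $L_g=4$, at least four distinct observation times, and independent standard normal errors. We stretch the time interval from $[0,1]$ to $[0,T]$, together with the basis and the observation times. This leaves $U$ unchanged, multiplies $R_{gg}$ and $\Omega$ by $T$, and multiplies $V$ by $\sqrt T$. The proofs in the Appendix do not use these examples.

### 4.1 The printed irrepresentable condition

Take $p=3$, $\lambda_1=n^{-1/4}$, $\lambda_2=0$ and $\gamma^0=(v,v,0)$ with $v\ne0$. Let the covariates be constant in time, independent of the errors, and jointly normal with mean zero and variance one. The first two are independent, and each has correlation $\rho\in(0,1/\sqrt2)$ with the third.

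Then (A1)–(A3) hold and $\Sigma_{3\mathcal A}\Sigma_{\mathcal A\mathcal A}^{-1}=\rho(I,I)$. Hence $\|b_3\|=2\rho$ for every $T$. The printed expression is instead $2\rho\|V_3^{-1}v\|/\|V_3v\|$, which is proportional to $1/T$.

For $\rho=0.6$ and large $T$, the printed sufficient condition holds, but Theorem 3.2 rules out consistency. For $\rho=0.4$ and small $T$, the printed necessary condition fails, but Theorem 3.1 gives consistency.

### 4.2 The printed estimation bounds

Take $p=2$, $w_{12}=1$, $\gamma^0=(v,0)$ with $v\neq0$, and a fixed $U$ of full column rank. Let $\sigma_{\min}$ and $\sigma_{\max}$ be the extreme column norms of $U^*$, and let $\varphi$ be the smallest eigenvalue of $U^{*T}U^*/(2n)$. Fix $\tau$, and choose $\kappa$ so that $a>1$. Then $\lambda_1\propto T^{-1/2}$ and $\varphi\propto T^{-1}$. The printed prediction bound and its probability therefore depend on neither $T$ nor $v$.

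If $r^*$ is the largest absolute entry of $\Omega\gamma^0$, then $\lambda_2\Omega\propto T^{-1/2}$. Comparing (2) at $\hat\gamma$ and at $0$ gives $\lambda_2\hat\gamma^T\Omega\hat\gamma\le\|y\|^2/n$. So, for every outcome, $\hat\gamma_1-\hat\gamma_2\to0$ as $T\to0$, and $\liminf\|\hat\gamma-\gamma^0\|^2\ge\|v\|^2/2$. For large $\|v\|$, the prediction bound fails with probability tending to one.

If $r^*$ is as in Theorem 3.3, then $\hat\gamma$ does not depend on $T$. It differs from $\gamma^0$ almost surely, since otherwise (4) would fix the first block of $z_n$. Taking $\mu_{\min}\propto T$, the printed third bound is proportional to $T^{-1/2}$, so it fails for large $T$.

## 5 Discussion and Extensions

The selection results rest only on the limits (5), with $\Gamma\succ0$ for necessity. They therefore extend to fixed designs and dependent observations whenever these facts hold. The proof also yields the expansion $\hat\theta=\theta^0-\lambda_1h+o_P(\lambda_1)$ under the conditions of Theorem 3.1, which identifies the leading shrinkage bias.

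Like DXL, we do not decide the boundary case $\max_{g\notin\mathcal A}\|b_g\|=1$, where higher-order terms matter (Bach, 2008). When $\sqrt n\lambda_1\to\infty$, Lemma A.1 still shows that, with probability tending to one, all relevant groups are kept and all groups with $\|b_g\|<1$ are discarded.

The brevity of the argument depends on (A2), which is a hypothesis of DXL. It does not replace the theories of Vaiter et al. (2018) and Fadili et al. (2019), which allow singular $\Sigma$ and more general penalties.

## Appendix: Proofs

### A.1 Proofs of Theorems 3.1 and 3.2

By (5) and (6), $G_n\to\Sigma^*$ in probability. Let $c>0$ be half the smallest eigenvalue of $\Sigma^*$. Then $P(G_n\succeq cI)\to1$.

**Lemma A.1.** *Assume (A1), (A2), (6) and $\sqrt n\lambda_1\to\infty$. Suppose that each $g\notin\mathcal A$ satisfies either $\|b_g\|\le1$ or $P(\hat\theta_g=0)\to1$. Then*

$$\hat\theta=\theta^0-\lambda_1h+o_P(\lambda_1),\qquad\hat s\xrightarrow{P}b.$$

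*Proof.* Define the nonrandom vectors

$$\tilde\theta=\theta^0-\lambda_1h,\qquad\tilde s_g=\begin{cases}\tilde\theta_g/\|\tilde\theta_g\|,&g\in\mathcal A,\\ b_g,&g\notin\mathcal A.\end{cases}$$

Since $\tilde\theta\to\theta^0$ and $b_{\mathcal A}=e_{\mathcal A}$, the vector $\tilde s$ is defined for large $n$ and tends to $b$. Put $d=(\hat\theta-\tilde\theta)/\lambda_1$. Dividing (4) by $\lambda_1$ gives

$$G_nd+(\hat s-\tilde s)=\delta_n,\qquad\delta_n=\frac{z_n}{\lambda_1}+\Big(G_nh-\frac{\lambda_2}{\lambda_1}\Omega^*\theta^0\Big)-\tilde s\ \xrightarrow{P}\ 0+b-b=0. \tag{9}$$

With probability tending to one, $d_g^T(\hat s_g-\tilde s_g)\ge0$ for every $g$. Indeed, if $g\in\mathcal A$, or if $g\notin\mathcal A$ and $\|b_g\|\le1$, then $\tilde s_g$ is a subgradient at $\tilde\theta_g$, and (3) applies. For any other $g$, we have $\hat\theta_g=0=\tilde\theta_g$, and so $d_g=0$, with probability tending to one.

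Taking the inner product of (9) with $d$ now gives, with probability tending to one,

$$c\|d\|^2\le d^TG_nd\le d^T\delta_n\le\|d\|\,\|\delta_n\|.$$

Hence $d\to0$ in probability. By (9), so does $\hat s-\tilde s$. ∎

**Proof of Theorem 3.1.** Lemma A.1 applies through its first alternative. For $g\in\mathcal A$, it gives $\hat\theta_g\to\theta_g^0\ne0$ in probability, so $P(\hat\theta_g\neq0)\to1$. For $g\notin\mathcal A$, it gives $\|\hat s_g\|\to\|b_g\|<1$ in probability, so $P(\hat\theta_g=0)\to1$. ∎

**Proof of Theorem 3.2.** If $\mathcal A^c$ is empty there is nothing to prove, so fix $g\notin\mathcal A$. We first show that $\sqrt n\lambda_1\to\infty$.

The norm of $\hat s+(\lambda_2/\lambda_1)\Omega^*\theta^0$ is at most a nonrandom constant $C$. On the event $\{G_n\succeq cI,\ \hat\theta_g=0\}$, whose probability tends to one, multiply (4) by $\sqrt n\,G_n^{-1}$ and take the $g$th block. This gives

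$$\|(G_n^{-1}\sqrt n\,z_n)_g\|\le(C/c)\sqrt n\lambda_1.$$

By (5), (A3) and Slutsky's lemma, the vector on the left converges in distribution to a nondegenerate normal vector $W$. If $\sqrt n\lambda_1\le M$ along a subsequence, then $P(\|W\|\le CM/c)=1$, which is impossible. Thus $\sqrt n\lambda_1\to\infty$.

Lemma A.1 now applies through its second alternative and gives $\hat s_g\to b_g$ in probability. Since $\|\hat s_g\|\le1$, we conclude that $\|b_g\|\le1$. ∎

### A.2 Proof of Theorem 3.3

This is the standard cone argument (Bickel et al., 2009; Hebiri and van de Geer, 2011; Lounici et al., 2011). We start it from the optimality equation, as in Koltchinskii et al. (2011), and claim no novelty for the method.

Each coordinate of $z_n$ is sub-Gaussian with variance proxy at most $K\sigma^2\sigma_{\max}^2/n$. If $\|(z_n)_g\|>\tau\lambda_1$, some coordinate exceeds $\tau\lambda_1/\sqrt\iota$ in absolute value. The Chernoff and union bounds therefore give

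$$P\Big(\max_g\|(z_n)_g\|>\tau\lambda_1\Big)\le2q\exp\Big(-\frac{n\tau^2\lambda_1^2}{2\iota K\sigma^2\sigma_{\max}^2}\Big)=2q^{1-\iota a/\sigma^2}.$$

Work on the complementary event. Since $(\Omega^*\theta^0)_g=V_g^{-T}(\Omega\gamma^0)_g$ and $\lambda_2r^*=\tau\lambda_1$, every block of the right side of (4) has norm at most $2\tau\lambda_1$.

Put $\eta=\hat\theta-\theta^0$, $Q=\eta^TG_n\eta$, $N=\sum_g\|\eta_g\|$ and $N_{\mathcal A}=\sum_{g\in\mathcal A}\|\eta_g\|$. We have $\eta_g^T\hat s_g=\|\eta_g\|$ for $g\notin\mathcal A$, and $\eta_g^T\hat s_g\ge-\|\eta_g\|$ for $g\in\mathcal A$. The inner product of (4) with $\eta$ thus yields

$$Q+(1-2\tau)\lambda_1N\le2\lambda_1N_{\mathcal A}. \tag{10}$$

As $Q\ge0$, the vector $\eta$ lies in the cone of Condition $B(\mathcal A,\tau)$. Also $\mathcal A$ is nonempty, because $r^*>0$. The condition and the Cauchy–Schwarz inequality give $Q\ge2\varphi N_{\mathcal A}^2/|\mathcal A|$. Inserting this in (10) gives $N_{\mathcal A}\le\lambda_1|\mathcal A|/\varphi$, and then

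$$Q\le\frac{2\lambda_1^2|\mathcal A|}{\varphi},\qquad(1-2\tau)\lambda_1N\le2\lambda_1N_{\mathcal A}-\frac{2\varphi N_{\mathcal A}^2}{|\mathcal A|}\le\frac{\lambda_1^2|\mathcal A|}{2\varphi}.$$

The first two bounds follow because

$$Q=n^{-1}\|U(\hat\gamma-\gamma^0)\|^2+\lambda_2(\hat\gamma-\gamma^0)^T\Omega(\hat\gamma-\gamma^0)$$

is a sum of nonnegative terms. The third follows because $\|\eta_g\|\ge\sqrt{\mu_{\min}}\,\|\hat\gamma_g-\gamma_g^0\|$. ∎

## References

- Bach FR. Consistency of the Group Lasso and Multiple Kernel Learning. *Journal of Machine Learning Research*. 2008; 9:1179–1225.
- Bickel PJ, Ritov Y, Tsybakov AB. Simultaneous Analysis of Lasso and Dantzig Selector. *The Annals of Statistics*. 2009; 37:1705–1732.
- Daye ZJ, Xie J, Li H. A Sparse Structured Shrinkage Estimator for Nonparametric Varying-Coefficient Model with an Application in Genomics. *Journal of Computational and Graphical Statistics*. 2012; 21:110–133.
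- Duval V, Peyré G. Exact Support Recovery for Sparse Spikes Deconvolution. *Foundations of Computational Mathematics*. 2015; 15:1315–1355.
- Fadili J, Garrigos G, Malick J, Peyré G. Model Consistency for Learning with Mirror-Stratifiable Regularizers. *Proceedings of AISTATS*, PMLR 89. 2019. arXiv:1803.08381.
- Fuchs JJ. On Sparse Representations in Arbitrary Redundant Bases. *IEEE Transactions on Information Theory*. 2004; 50:1341–1344.
- Hebiri M, van de Geer S. The Smooth-Lasso and Other $\ell_1+\ell_2$-Penalized Methods. *Electronic Journal of Statistics*. 2011; 5:1184–1226.
- Koltchinskii V, Lounici K, Tsybakov AB. Nuclear-Norm Penalization and Optimal Rates for Noisy Low-Rank Matrix Completion. *The Annals of Statistics*. 2011; 39:2302–2329.
- Lee JD, Sun Y, Taylor JE. On Model Selection Consistency of Regularized M-Estimators. *Electronic Journal of Statistics*. 2015; 9:608–642.
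- Lounici K, Pontil M, van de Geer S, Tsybakov AB. Oracle Inequalities and Optimal Inference under Group Sparsity. *The Annals of Statistics*. 2011; 39:2164–2204.
- Minty GJ. Monotone (Nonlinear) Operators in Hilbert Space. *Duke Mathematical Journal*. 1962; 29:341–346.
- Slawski M, zu Castell W, Tutz G. Feature Selection Guided by Structural Information. *The Annals of Applied Statistics*. 2010; 4:1056–1080.
- Vaiter S, Peyré G, Fadili J. Model Consistency of Partly Smooth Regularizers. *IEEE Transactions on Information Theory*. 2018; 64:1725–1737.
- van de Geer S, Bühlmann P. On the Conditions Used to Prove Oracle Results for the Lasso. *Electronic Journal of Statistics*. 2009; 3:1360–1392.
- Wainwright MJ. Sharp Thresholds for High-Dimensional and Noisy Sparsity Recovery Using $\ell_1$-Constrained Quadratic Programming (Lasso). *IEEE Transactions on Information Theory*. 2009; 55:2183–2202.
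- Yuan M, Lin Y. Model Selection and Estimation in Regression with Grouped Variables. *Journal of the Royal Statistical Society, Ser B*. 2006; 68:49–67.
- Zhang CH, Zhang T. A General Framework of Dual Certificate Analysis for Structured Sparse Recovery Problems. 2012. arXiv:1201.3302.
- Zhao P, Yu B. On Model Selection Consistency of Lasso. *Journal of Machine Learning Research*. 2006; 7:2541–2563.
- Zou H. The Adaptive Lasso and Its Oracle Properties. *Journal of the American Statistical Association*. 2006; 101:1418–1429.
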